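\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{lem}{Lemma}
\newtheorem{corol}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{deft}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\X}{\mathsf{X}}\newcommand{\Y}{\mathsf{Y}}\newcommand{\Z}{\mathsf{Z}}
\newcommand{\W}{\mathsf{W}}\newcommand{\U}{\mathsf{U}}\newcommand{\V}{\mathsf{V}}
\newcommand{\K}{\mathsf{K}}\newcommand{\A}{\mathsf{A}}\newcommand{\B}{\mathsf{B}}
\newcommand{\J}{\mathsf{J}}\newcommand{\N}{\mathsf{N}}\newcommand{\Tr}{\mathsf{S}}
\newcommand{\E}{\mathbb{E}}\newcommand{\I}{\mathbb{I}}\newcommand{\Ent}{\mathbb{H}}
\newcommand{\R}{\mathbb{R}}\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\Cov}{Cov}\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{The exact threshold for two-way secret key generation from Gaussian sources}
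\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when two terminals can generate a secret key by two-way public discussion, if their observations and that of an eavesdropper are jointly Gaussian vectors. Let $\Sigma$ be the covariance matrix of the terminals' observations, assumed nonsingular, and let $\Gamma$ be the conditional covariance matrix given the eavesdropper's observation. We prove that the strong secret key capacity is zero if and only if some block-diagonal matrix lies between $\Gamma$ and $\Sigma$. In particular, these sources never carry bound information, unlike finite-alphabet sources. When the capacity is positive, two public messages achieve a positive rate. This rate is bounded below, independently of the dimension, by a non-explicit function of the value of a semidefinite program. The main new tool is an analytic continuation in the parameters of the terminals' local filters. We also obtain a single-letter sufficient condition for key generation from arbitrary sources, and we determine the two-way capacity of the Gaussian sources above to within $\frac12\log 3$ nats per real dimension.
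\end{abstract}

\section{Introduction}

In the source model of Maurer \cite{Maurer93} and Ahlswede and Csisz\'ar \cite{AC93}, Alice and Bob turn correlated observations into a secret key by talking over an authenticated public channel, while Eve listens and holds an observation of her own. The capacity is known when only one party talks. For Gaussian sources, the one-way problem was studied by Watanabe and Oohama \cite{WaOh10,WaOh11}. Luzzi, Ling and Bloch \cite{LLB} showed that a lattice scheme attains the optimal one-way trade-off for scalar sources, and in particular the rate $\frac12\log(\Var(\X|\Z)/\Var(\X|\Y))$ when this is positive.

Such schemes need one terminal to estimate some linear function of the other's observation better than Eve does. Maurer \cite{Maurer93} discovered that two-way discussion can succeed without any initial advantage. This raises a question which comes before that of optimal rates: \emph{from which Gaussian sources can a key be generated at all?} For general sources, positivity of the capacity has multi-letter characterizations \cite{OW93,GGK20}, but these involve blocks of unbounded length.

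We answer the question for jointly Gaussian vectors $\X\in\R^{d_x}$, $\Y\in\R^{d_y}$ and $\Z$, where $\Sigma=\Cov(\X,\Y)$, the covariance matrix of the pair, is nonsingular. Let $\Gamma$ be the covariance matrix of the pair given $\Z$, and define
\begin{equation}\label{kappa}
\kappa=\min\{t\ge0:\ \Gamma\preceq D\preceq t\Sigma\ \text{ for some } D=\diag(D_x,D_y)\}.
\end{equation}
Our main result, Theorem \ref{main}, is that the two-way capacity $C_s$ is positive if and only if $\kappa>1$. In that case
\[
0<\varphi(\kappa)\le C_s\le\tfrac12(d_x+d_y)\log\kappa ,
\]
where the function $\varphi$ does not depend on the source or its dimensions. The lower bound needs at most two messages. We prove that $\varphi(\kappa)\ge\frac12\log(\kappa/4)$, but for $1<\kappa\le4$ our argument gives no explicit value. We do not determine $C_s$ exactly; Theorem \ref{gap} locates it within an additive constant per dimension.

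\subsubsection*{Bound information}
The capacity is zero if Eve can process her observation so that $\X$ and $\Y$ become conditionally independent \cite{MW99}. Gisin and Wolf \cite{GW00} conjectured that the converse fails, so that some sources cost secret bits to create but yield none. Pauwels, Gisin and Renner \cite{PGR26} recently proved that such \emph{bound information} exists, with a source of two bits and one trit. A Gaussian example with more than two honest parties was given in \cite{MK12}. The condition $\kappa\le1$ implies that Eve can make $\X$ and $\Y$ conditionally independent, so our theorem rules out bound information for two terminals with a nonsingular Gaussian source.

\subsubsection*{Advantage distillation}
Let $\Gamma_\omega$ be obtained from $\Gamma$ by multiplying its off-diagonal blocks by $\omega$ and $\bar\omega$. We show that $\kappa>1$ exactly when $\Gamma_\omega\not\preceq\Sigma$ for some complex $\omega$ of modulus one. The usual two-way method for Gaussian variables selects observations near two antipodal points and applies Maurer's repetition code. It detects only the phase $\omega=-1$. This suffices for real scalar observations, but not for complex ones. Proposition \ref{linear} exhibits an open set of sources with $\kappa>1$ on which one-way coding fails even after any number of noisy linear announcements.

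\subsubsection*{Analytic continuation technique}
To reach the other phases we argue by contradiction. If the repetition code fails after every local filtering, then an inequality holds for all filters of the form ``polynomial times Gaussian''. We show that this family of inequalities survives a small change of the Gaussian parameters, even a complex one, because the change can be absorbed into the polynomials. In finitely many steps we reach parameters for which the filtered source is no longer a probability distribution. If $\kappa>1$, we can approach a pole of the correlation between Alice and Bob while the terms describing Eve stay bounded. To the best of our knowledge, this technique is new in key generation.

\subsubsection*{Non-Gaussian sources}
The central limit theorem transfers the result to any memoryless source. By Theorem \ref{general}, a key can be generated as soon as some complex square-integrable functions $\U$ of $\X$ and $\V$ of $\Y$ satisfy
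\begin{equation}\label{criterion}
|\Cov(\U,\V)|+|\E\Cov(\U,\V|\Z)|>\sqrt{\Var(\E[\U|\Z])\,\Var(\E[\V|\Z])}.
\end{equation}
Here $\Cov(\U,\V)$ is the scalar $\E[\U\bar\V]-\E[\U]\E[\bar\V]$.

\subsubsection*{Relation to quantum Gaussian states}
Condition (\ref{kappa}) has the same shape as the separability criterion of Werner and Wolf \cite{WW01}, and $\Gamma_{-1}\preceq\Sigma$ is the counterpart of a positive partial transpose. Navascu\'es \emph{et al.} \cite{Nav05} showed that the antipodal protocol is secure against individual attacks for Gaussian states with a non-positive partial transpose. Navascu\'es and Ac\'in \cite{NA05} showed that it fails otherwise. A Gaussian form of the intrinsic information is studied in \cite{MT16,LMA}. In this paper all observations, including Eve's, are classical.

\subsubsection*{Organization}
Section \ref{sec_prelim} introduces the index $\kappa$ and complex Gaussian pairs. Section \ref{sec_tests} defines binary tests and proves, by analytic continuation, that successful tests exist. Section \ref{sec_key} describes the source model and the protocol, and proves the main theorem and its consequences. Section \ref{sec_concl} lists open problems. Appendix \ref{app_dual} proves the dual formula for $\kappa$, Appendix \ref{app_path} constructs the continuation path, and Appendix \ref{app_linear} treats linear processing.

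\section{Preliminaries on covariance matrices}\label{sec_prelim}

\paragraph*{Notation}
We use natural logarithms, and $h$ is the binary entropy function. The symbols $\preceq$ and $\prec$ refer to the order on Hermitian matrices, and $A^*$ is the conjugate transpose of $A$. Vectors are split into a part $u$ for Alice and a part $v$ for Bob, and ``block-diagonal'' refers to this splitting. For a Hermitian matrix $A$ and a complex vector $w=(u,v)$ we write $A[u,v]=w^*Aw$. The circularly symmetric complex Gaussian law with covariance $A$ is $\mathcal{CN}(0,A)$.

\begin{deft}[Index]
Let $\Sigma\succ0$ and $0\preceq\Gamma\preceq\Sigma$ be real symmetric matrices of size $d=d_x+d_y$. Their \emph{index} is the number $\kappa$ in (\ref{kappa}), where $D$ ranges over real symmetric block-diagonal matrices.
\end{deft}

The minimum is attained by compactness. The following dual formula is similar in spirit to Ando's description of the numerical radius \cite{Ando73}. It is proven in Appendix \ref{app_dual}.

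\begin{lem}\label{dual}
The index is the maximum of $\Gamma[u,\omega v]/\Sigma[u,v]$ over all nonzero $(u,v)\in\C^{d_x}\times\C^{d_y}$ and all $\omega\in\C$ with $|\omega|=1$.
\end{lem}

Lemma \ref{dual} will reduce every Gaussian source to one of the following.

\begin{deft}[Complex Gaussian pair]
Let $0\preceq\Gamma\preceq\Sigma$ be Hermitian $2\times2$ matrices, and let $\mu\sim\mathcal{CN}(0,\Sigma-\Gamma)$ and $\xi\sim\mathcal{CN}(0,\Gamma)$ be independent. In the source $\mathcal G(\Sigma,\Gamma)$, Alice and Bob observe the two coordinates of $(\U,\V)=\mu+\xi$, and Eve observes $\mu$.
\end{deft}

\section{Successful tests for complex Gaussian pairs}\label{sec_tests}

\begin{deft}[Test]
A \emph{test} for a source $(\X,\Y,\Z)$ consists of bounded measurable nonnegative functions $f_+,f_-$ of $\X$ and $g_+,g_-$ of $\Y$. Its agreement, disagreement and overlap are
\[
\alpha=\E[f_+g_++f_-g_-],\qquad
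\delta=\E[f_+g_-+f_-g_+],\qquad
\beta=2\,\E\sqrt{\E[f_+g_+|\Z]\,\E[f_-g_-|\Z]}.
\]
The test is \emph{successful} if $\beta^2>\alpha\delta$.
\end{deft}

We will see in Section \ref{sec_rep} that a successful test gives a positive key rate.

\begin{rem}\label{rem_test}
We always have $\beta\le\alpha$. Success is unchanged if all four functions are multiplied by one positive constant. By the Cauchy--Schwarz inequality, $\beta$ can only increase if Eve discards part of her observation. It is unchanged if she keeps a sufficient statistic for $(\X,\Y)$.
\end{rem}

The following theorem is the core of the paper.

\begin{theorem}\label{tests}
If $\Gamma[1,\omega]>\Sigma[1,1]$ for some $|\omega|=1$, then $\mathcal G(\Sigma,\Gamma)$ has a successful test whose four functions are Lipschitz.
\end{theorem}

The proof occupies the rest of this section.

\subsection{An inequality for sources without a successful test}

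\begin{lem}\label{weak}
Suppose that $(\X,\Y,\Z)$ has no successful test. Let $f(\X)$ and $g(\Y)$ be bounded and positive, and put
\[
\mathcal E(a)=\E\left[\frac{|\E[fga|\Z]|^2}{\E[fg|\Z]}\right].
\]
Then all complex functions $a(\X)$, $b(\Y)$ with $\E[fg(|a|^2+|b|^2)]<\infty$ satisfy
\begin{equation}\label{weak_eq}
|\E[fg\,ab]|\le\mathcal E(a)+\mathcal E(b).
\end{equation}
\end{lem}

\begin{IEEEproof}
First let $a,b$ be real and bounded. For small $\tau>0$ consider the test $f_\pm=f(1\pm\tau a)$, $g_\pm=g(1\pm\tau b)$. With $m=\E[fg]$ and $c=\E[fg\,ab]$ we have $\alpha=2(m+\tau^2c)$ and $\delta=2(m-\tau^2c)$, so $\alpha\delta\le4m^2$. The random variables
\[
k_1=\frac{\E[fg(a+b)|\Z]}{\E[fg|\Z]},\qquad k_2=\frac{\E[fg\,ab|\Z]}{\E[fg|\Z]}
\]
are bounded. Hence
\[
\beta=2\,\E\Big[\E[fg|\Z]\sqrt{(1+\tau^2k_2)^2-\tau^2k_1^2}\Big]
=2m+\tau^2\big(2c-\mathcal E(a+b)\big)+O(\tau^4).
\]
The test is not successful, so $\beta\le2m$. Letting $\tau\to0$ gives $c\le\frac12\mathcal E(a+b)\le\mathcal E(a)+\mathcal E(b)$.

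The functional $\sqrt{\mathcal E}$ is a seminorm, and $\mathcal E(a)\le\E[fg|a|^2]$. The inequality therefore extends to unbounded real $a,b$ by truncation.

In the complex case, multiply $a$ by a phase so that $\E[fg\,ab]\ge0$, and write $a=a_1+ia_2$, $b=b_1+ib_2$. Then $\E[fg\,ab]=\E[fg\,a_1b_1]+\E[fg\,a_2(-b_2)]$. Apply the real case to both terms, and use $\mathcal E(a)=\mathcal E(a_1)+\mathcal E(a_2)$ and the same identity for $b$.
\end{IEEEproof}

\subsection{Normal form}\label{sec_normal}

In this subsection and the next we consider $\mathcal G(\Sigma,\Gamma)$ under the assumption
\begin{equation}\label{standing}
0\prec\Gamma\prec\Sigma,\quad\text{and no diagonal $D$ satisfies }\Gamma\preceq D\preceq\Sigma .
\end{equation}
Let $F=\Gamma^{-1}-\Sigma^{-1}\succ0$. Rescaling $\U$ and $\V$ affects neither (\ref{standing}) nor the existence of a successful test, so we may assume $F_{11}=F_{22}=1$. Put
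\[
p=(\Sigma^{-1})_{12},\qquad q=(\Gamma^{-1})_{12}.
\]
Let $D_1$ be the diagonal matrix with entries $(\Sigma^{-1})_{jj}+|p|$. Then
\[
D_1-\Sigma^{-1}=\begin{pmatrix}|p|&-p\\-\bar p&|p|\end{pmatrix}\succeq0,\qquad
\Gamma^{-1}-D_1=\begin{pmatrix}1-|p|&q\\\bar q&1-|p|\end{pmatrix}.
\]
If $|p|+|q|\le1$, the second matrix is also positive semidefinite, and $D=D_1^{-1}$ contradicts (\ref{standing}). Moreover $|q-p|=|F_{12}|<1$. We conclude that
\begin{equation}\label{pq}
|p|+|q|>1,\qquad p\ne0,\qquad q\ne0 .
\end{equation}

Replace Eve's observation $\mu$ by $z=\Gamma^{-1}\mu$, and let $\gamma=\mathcal{CN}(0,F)$. Since $F^{-1}=\Gamma+\Gamma(\Sigma-\Gamma)^{-1}\Gamma$, the joint law of $w=(u,v)$ and $z$ is
\begin{equation}\label{law}
c_0\,\pi^{-2}\exp(-w^*\Gamma^{-1}w+z^*w+w^*z)\,dw\,\gamma(dz)
\end{equation}
for a constant $c_0>0$.

Below, a polynomial in a complex variable may also involve its conjugate. For an invertible complex $2\times2$ matrix $M$ and a polynomial $P$ in $w$, define
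\[
G_M[P](z)=P\Big(\frac{\partial}{\partial\bar z},\frac{\partial}{\partial z}\Big)\frac{\exp(z^*M^{-1}z)}{\det M},
\]
where $w$ is replaced by $\partial/\partial\bar z$ and $\bar w$ by $\partial/\partial z$. We need three properties.
\begin{itemize}
\item[(G1)] If $M+M^*\succ0$, then $G_M[P](z)=\pi^{-2}\int_{\C^2}P(w)\exp(-w^*Mw+z^*w+w^*z)\,dw$.
\item[(G2)] $G_M[P](z)$ is $\exp(z^*M^{-1}z)$ times a polynomial in $z$ of degree at most $\deg P$, whose coefficients are holomorphic in $M$.
\item[(G3)] $\partial G_M[P]/\partial M_{11}=-G_M[|u|^2P]$ and $\partial G_M[P]/\partial M_{22}=-G_M[|v|^2P]$.
\end{itemize}
Here (G1) is the usual Gaussian integral, and (G2) is immediate from the definition. Property (G3) follows from (G1) on the open set $M+M^*\succ0$. It then holds for all invertible $M$, since both sides are holomorphic and the set of invertible complex matrices is connected.

For $s,t\in\C$ put
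\[
M(s,t)=\begin{pmatrix}s&q\\\bar q&t\end{pmatrix},\qquad\text{so that}\qquad
M(s,t)-F=\begin{pmatrix}s-1&p\\\bar p&t-1\end{pmatrix}.
\]

\subsection{Analytic continuation}

\begin{deft}[Admissible and valid pairs]
A pair $(s,t)$ with $s\in\C$ and real $t>|q|$ is \emph{admissible} if $st\ne|q|^2$, $(s-1)^2\ne|p|^2$, and
\begin{equation}\label{conv}
M^{-1}+(M^{-1})^*\prec F^{-1}+M(t,t)^{-1}\qquad\text{for }M=M(s,t)\text{ and }M=M(t,s).
\end{equation}
An admissible pair is \emph{valid} if
\begin{equation}\label{valid}
\big|G_{M(s,s)-F}[P_1P_2](0)\big|\le
\int\frac{|G_{M(s,t)}[P_1R_2]|^2+|G_{M(t,s)}[R_1P_2]|^2}{G_{M(t,t)}[R_1R_2]}\,d\gamma
\end{equation}
for all complex polynomials $P_1(u)$, $P_2(v)$ and all real-valued polynomials $R_1(u)\ge1$, $R_2(v)\ge1$.
\end{deft}

Since $t>|q|$, we have $M(t,t)\succ0$. By (G1), the denominator satisfies
\begin{equation}\label{denominator}
G_{M(t,t)}[R_1R_2](z)\ge G_{M(t,t)}[1](z)=\frac{\exp(z^*M(t,t)^{-1}z)}{t^2-|q|^2}.
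\end{equation}
The density of $\gamma$ is proportional to $\exp(-z^*F^{-1}z)$, so (\ref{conv}) makes the integral in (\ref{valid}) finite. We do \emph{not} require the denominator to be $\gamma$-integrable.

\begin{lem}[Starting point]\label{start}
If $\mathcal G(\Sigma,\Gamma)$ has no successful test, then $(t,t)$ is valid for all large $t$.
\end{lem}

\begin{IEEEproof}
For large $t$ the pair is admissible, and the functions
\[
f(u)=R_1(u)\,e^{-(t-(\Gamma^{-1})_{11})|u|^2},\qquad g(v)=R_2(v)\,e^{-(t-(\Gamma^{-1})_{22})|v|^2}
\]
are bounded and positive. Apply Lemma \ref{weak} with $a=P_1/R_1$ and $b=P_2/R_2$. By (\ref{law}) and (G1), $\mathcal E(a)+\mathcal E(b)$ is $c_0$ times the right side of (\ref{valid}) with $s=t$. Since $\int\exp(z^*w+w^*z)\,\gamma(dz)=\exp(w^*Fw)$, we also have $\E[fg\,ab]=c_0\,G_{M(t,t)-F}[P_1P_2](0)$.
\end{IEEEproof}

\begin{lem}[Continuation]\label{continuation}
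Let $\mathcal C$ be a compact set of admissible pairs. There is $\varepsilon>0$ with the following property. If $(s,t)\in\mathcal C$ is valid, and $(s',t')\in\mathcal C$ satisfies $|s-s'|\le\varepsilon$ and $0\le t-t'\le\varepsilon$, then $(s',t')$ is valid.
\end{lem}

\begin{IEEEproof}
By compactness there are $\varepsilon,\eta>0$ such that the following holds for all $(s,t)\in\mathcal C$ and all complex $H=\diag(\sigma,\tau)$ with $|\sigma|,|\tau|\le2\varepsilon$. The matrices $M(s,s)-F-H$, $M(s,t)-H$ and $M(t,s)-H$ are invertible, and each of the last two, denoted $\tilde M$, satisfies
\begin{equation}\label{margin}
\tilde M^{-1}+(\tilde M^{-1})^*\preceq F^{-1}+M(t,t)^{-1}-\eta I .
\end{equation}

Let $e_n(x)=\sum_{j\le n}x^j/j!$. Let $M$ be one of $M(s,s)-F$, $M(s,t)$ and $M(t,s)$, and fix $P$ and $z$. The function $(\sigma,\tau)\mapsto G_{M-H}[P](z)$ is holomorphic near the closed polydisc of radius $2\varepsilon$. By (G3), its Taylor polynomial of degree $n$ in each variable is
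\[
T_n(z)=G_M\big[e_n(\sigma|u|^2)\,e_n(\tau|v|^2)\,P\big](z).
\]
For $|\sigma|,|\tau|\le\varepsilon$, Cauchy's estimates give
\begin{equation}\label{cauchy}
T_n(z)\to G_{M-H}[P](z),\qquad
|T_n(z)|\le4\max_{|\sigma'|,|\tau'|\le2\varepsilon}\big|G_{M-\diag(\sigma',\tau')}[P](z)\big| .
\end{equation}

Now fix $P_1,P_2,R_1,R_2$, and apply (\ref{valid}) at $(s,t)$ to the polynomials
\[
P_1\,e_n((s-s')|u|^2),\quad P_2\,e_n((s-s')|v|^2),\quad R_1\,e_n((t-t')|u|^2),\quad R_2\,e_n((t-t')|v|^2).
\]
The last two are at least $1$, because $t\ge t'$. Let $n\to\infty$. By (\ref{cauchy}), the left side and the two numerators converge to the corresponding expressions at $(s',t')$. So does the denominator, by (G1) and monotone convergence, since $M(t',t')\succ0$.

It remains to dominate the integrand. By (\ref{cauchy}), (G2) and (\ref{margin}), each numerator is at most
\[
C(1+\|z\|)^k\exp\big(z^*(F^{-1}+M(t,t)^{-1}-\eta I)z\big),
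\]
with $C$ and $k$ independent of $n$ and $z$. The denominator satisfies (\ref{denominator}) for every $n$. Thus the integrand times the density of $\gamma$ is at most $C'(1+\|z\|)^ke^{-\eta\|z\|^2}$. Dominated convergence gives (\ref{valid}) at $(s',t')$.
\end{IEEEproof}

The step size $\varepsilon$ does not depend on the polynomials. Hence validity propagates along any continuous path of admissible pairs on which $t$ does not increase. The next lemma, proven in Appendix \ref{app_path}, is the only place where (\ref{pq}) is used.

\begin{lem}[Path]\label{path}
For every large $t_0$ there is a continuous path, with $t$ nonincreasing, from $(t_0,t_0)$ to a point $(1-|p|,t_1)$ with $t_1>|q|$. All its points before the endpoint are admissible. The endpoint satisfies $st\ne|q|^2$ and (\ref{conv}).
\end{lem}

\begin{IEEEproof}[Proof of Theorem \ref{tests}]
A diagonal matrix satisfies $D[1,\omega]=D[1,1]$. So the hypothesis excludes any diagonal $D$ between $\Gamma$ and $\Sigma$.

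Suppose first that $0\prec\Gamma\prec\Sigma$, so that (\ref{standing}) holds, and that there is no successful test. By Lemmas \ref{start}--\ref{path}, every point of the path before its endpoint is valid. Take all four polynomials in (\ref{valid}) equal to $1$, and let $(s,t)$ approach the endpoint. The left side is $|(1-s)^2-|p|^2|^{-1}$, which tends to infinity. The right side is a sum of two Gaussian integrals. It stays bounded, because $st\ne|q|^2$ and (\ref{conv}) hold at the endpoint. This contradiction shows that a successful test exists.

In the general case, choose $\eta>0$ small and $\theta<1$ close to $1$, so that $\Sigma'=\Sigma+\eta I$ and $\Gamma'=\theta(\Gamma+\eta I)$ still satisfy $\Gamma'[1,\omega]>\Sigma'[1,1]$. Then $0\prec\Gamma'\prec\Sigma'$, so $\mathcal G(\Sigma',\Gamma')$ has a successful test. Up to a sufficient statistic, this source arises from $\mathcal G(\Sigma,\Gamma)$ by adding independent $\mathcal{CN}(0,\eta)$ noises to $\U$ and $\V$ and giving Eve a further observation. By Remark \ref{rem_test}, the test remains successful when she has only $\mu$. Convolving its four functions with the noise density gives a Lipschitz test for $\mathcal G(\Sigma,\Gamma)$ with the same $\alpha,\beta,\delta$.
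\end{IEEEproof}

\section{Secret key generation}\label{sec_key}

\subsection{System model}

Alice, Bob and Eve observe the components $\X^n$, $\Y^n$, $\Z^n$ of $n$ independent copies of a source with known distribution. Alice and Bob have private randomness. They exchange finitely many public messages with finite ranges, each depending on the sender's data and on the earlier messages. Let $\Tr$ be the transcript. They then compute keys $\K,\hat\K\in\mathcal K_n$. A rate $R_K$ is achievable if some sequence of protocols satisfies $\liminf\frac1n\log|\mathcal K_n|\ge R_K$ and
\begin{align*}
\log|\mathcal K_n|-\Ent(\K)&\to0&&\text{(uniformity)},\\
\mathbb P\{\K\ne\hat\K\}&\to0&&\text{(reliability)},\\
\I(\K;\Tr,\Z^n)&\to0&&\text{(strong secrecy)}.
\end{align*}
The supremum of achievable rates is $C_s$. With at most two messages it is denoted $C_2$.

A \emph{nonsingular Gaussian source} is a centered, jointly Gaussian triple $(\X,\Y,\Z)$ of real vectors such that $\W=(\X,\Y)\in\R^d$ has covariance $\Sigma\succ0$. We write $\Gamma=\Cov(\W|\Z)$ and $\Delta=\Sigma-\Gamma$, and $\kappa$ is the index of $(\Sigma,\Gamma)$. No Markov condition is assumed.

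We use the following standard consequence of Slepian--Wolf coding and privacy amplification; see \cite{AC93,CN04}, and \cite{Hayashi11} for strong secrecy by universal hashing.

\begin{lem}\label{standard}
For any source, let Alice generate a finite-valued variable $\A$ from $\X$, and Bob a finite-valued variable $\B$ from $\Y$, using independent private randomness. Every rate below
\[
\Ent(\A,\B|\Z)-\Ent(\A|\Y)-\Ent(\B|\X)
\]
is achievable with one message of finite rate from each of them. If $\B$ is constant, Bob sends nothing.
\end{lem}

\subsection{Secret key generation protocol}\label{sec_protocol}

Fix a test $(f_\pm,g_\pm)$, scaled so that $f_++f_-\le1$ and $g_++g_-\le1$, and an integer $L$. The following steps combine a randomized quantizer with Maurer's repetition code \cite{Maurer93}.
\begin{itemize}
\item Alice quantizes each $\X_i$ to $\X_{Q,i}\in\{+1,-1,0\}$, choosing $\pm1$ with probabilities $f_\pm(\X_i)$. Bob obtains $\Y_{Q,i}$ in the same way from $g_\pm(\Y_i)$.
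\item For each block of $L$ symbols, Bob draws a uniform sign $\mathsf C$ and publishes $\mathsf M=(\mathsf C\,\Y_{Q,1},\dots,\mathsf C\,\Y_{Q,L})$.
\item Alice accepts the block if the $L$ products $\mathsf M_i\X_{Q,i}$ are equal and nonzero, and calls their common value $\A$. Otherwise she sets $\A=0$.
\item In one message, Alice publishes the list of accepted blocks together with the message of Lemma \ref{standard} for the variables $\A$, with $\B$ constant.
\end{itemize}
For a Gaussian source, these steps will be applied to complex linear projections of pairs of source symbols. We can now state the main result.

\begin{theorem}\label{main}
There is a nondecreasing function $\varphi:(1,\infty)\to(0,\infty)$, with $\varphi(\kappa)\ge\frac12\log(\kappa/4)$, such that the following holds for every nonsingular Gaussian source, of any dimensions.
\begin{itemize}
\item[(i)] If $\kappa\le1$, that is, if $\Gamma\preceq D\preceq\Sigma$ for some block-diagonal $D$, then $C_s=0$. Moreover, Eve can generate from $\Z$ a variable given which $\X$ and $\Y$ are independent.
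\item[(ii)] If $\kappa>1$, then $\varphi(\kappa)\le C_2\le C_s\le\frac d2\log\kappa$.
\end{itemize}
\end{theorem}

The proof is given in the next three subsections.

\subsection{Reliability and strong secrecy}\label{sec_rep}

Conditions of the following type are known \cite{OW93,GGK20}, and the form with a squared overlap is that of \cite{TLR20}. We include the proof because we need the explicit rate.

\begin{prop}\label{repetition}
For any source and any test with $\alpha>0$, the protocol achieves every rate below
\[
R_L=\frac1L\left[\alpha^L\Big(\frac\beta\alpha\Big)^{2L}\log2-(\alpha^L+\delta^L)\,h\Big(\frac{\delta^L}{\alpha^L+\delta^L}\Big)\right].
\]
If the test is successful, then $R_L>0$ for all large $L$.
\end{prop}

\begin{IEEEproof}
A block is accepted in two cases. On the event $\mathcal A$ that $\X_{Q,i}=\Y_{Q,i}\ne0$ for all $i$, which has probability $\alpha^L$, we have $\A=\mathsf C$. On the event that $\X_{Q,i}=-\Y_{Q,i}\ne0$ for all $i$, which has probability $\delta^L$, we have $\A=-\mathsf C$. So the entropy of $\A$, given Bob's data and the acceptance flag, is at most the second term in the brackets.

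The entropy of $\A$ given Eve's data and the flag is at least $\alpha^L\,\E[h(\Pi)|\mathcal A]$, where $\Pi=\mathbb P\{\mathsf C=1|\mathsf M,\Z^L,\mathcal A\}$. For signs $c$ and $m_1,\dots,m_L$,
\[
\mathbb P\{\mathcal A,\mathsf C=c,\mathsf M=m\,|\,\Z^L\}=\frac12\prod_{i=1}^L\E[f_{cm_i}g_{cm_i}|\Z_i].
\]
Take the geometric mean over $c=\pm1$, sum over $m$ and average over $\Z^L$. This gives $\E[2\sqrt{\Pi(1-\Pi)}\,|\mathcal A]=(\beta/\alpha)^L$. The inequality $h(x)\ge4x(1-x)\log2$ and Jensen's inequality now give $\E[h(\Pi)|\mathcal A]\ge(\beta/\alpha)^{2L}\log2$.

Lemma \ref{standard} yields the rate $R_L$. After division by $\alpha^L$, the second term in the brackets is $O(L(\delta/\alpha)^L)$ whenever $\delta<\alpha$. For a successful test, $\delta/\alpha<(\beta/\alpha)^2\le1$, so the first term dominates.
\end{IEEEproof}

\subsection{Achievable rate}

For $\kappa_0>1$, let $\varphi(\kappa_0)$ be the infimum of $C_2$ over all nonsingular Gaussian sources with $\kappa\ge\kappa_0$. This function is nondecreasing. We must show that it is positive and at least $\frac12\log(\kappa_0/4)$.

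Fix such a source. By Lemma \ref{dual} there are $u,v,\omega$ with
\[
\Sigma[u,v]=1,\qquad\Gamma[u,\omega v]\ge\kappa_0 .
\]
Let $r=\max\{\Gamma[u,0],\Gamma[0,v]\}$. Since $\Gamma[u,\omega v]\le2\Gamma[u,0]+2\Gamma[0,v]$, we have $r\ge\kappa_0/4$.

\emph{One-way rate.}
Suppose that $r=\Gamma[u,0]$; the other case is symmetric. The value of a real symmetric form on a complex vector is the sum of its values on the real and imaginary parts. Hence some real $(u',v')$ satisfies $\Gamma[u',0]\ge r\,\Sigma[u',v']>0$. For $\X'=u'^{\mathsf T}\X$ this implies $\Var(\X'|\Z)\ge r\Var(\X'|\Y)$. Lemma \ref{standard}, with $\A$ a fine quantization of $\X'$, gives
\[
C_2\ge\I(\X';\Y)-\I(\X';\Z)\ge\tfrac12\log r .
\]
This is the one-way rate that the lattice scheme of \cite{LLB} attains. It proves $\varphi(\kappa_0)\ge\frac12\log(\kappa_0/4)$. It also gives $C_2\ge\frac12\log2$ when $r\ge2$, so from now on we assume $r<2$.

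\emph{Reduction to a compact family of complex pairs.}
From two source symbols, Alice and Bob compute
\[
\U=u^*(\X_1+i\X_2)/\sqrt2,\qquad\V=v^*(\Y_1+i\Y_2)/\sqrt2 .
\]
Together with $\tilde\Z=\Z_1+i\Z_2$, these variables are jointly circularly symmetric Gaussian. We have $\Var(\U+\V)=1$, $\Var(\U+\bar\omega\V|\tilde\Z)\ge\kappa_0$ and $\Var(\V|\tilde\Z)<2$.

Choose $T$, depending only on $\kappa_0$, such that $\kappa_1=\kappa_0(1-2/T)>1$. Let $\V_0=\V+\N_0$, where Bob draws $\N_0\sim\mathcal{CN}(0,T)$. Suppose for now that $\V_0$ is public, and that Alice and Bob subtract $\E[\U|\V_0]$ and $\E[\V|\V_0]$ from their variables. Up to a sufficient statistic for Eve, the result is the source $\mathcal G(\Sigma',\Gamma')$, where $\Sigma'$ and $\Gamma'$ are the covariance matrices of $(\U,\V)$ given $\V_0$ and given $(\tilde\Z,\V_0)$.

We have $\Sigma'[1,1]\le1$ and $\Sigma'_{22}\le T$, so $\Sigma'_{11}\le2+2T$. By the Cauchy--Schwarz inequality,
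\[
\Gamma'[1,\omega]=\Var(\U+\bar\omega\V|\tilde\Z)-\frac{|\Cov(\U+\bar\omega\V,\V|\tilde\Z)|^2}{\Var(\V|\tilde\Z)+T}\ge\kappa_1 .
\]
Thus $(\Sigma',\Gamma')$ lies in the compact set
\[
\mathcal F=\Big\{0\preceq\Gamma'\preceq\Sigma',\ \ \tr\Sigma'\le2+3T,\ \ \Sigma'[1,1]\le1,\ \ \max_{|\omega|=1}\Gamma'[1,\omega]\ge\kappa_1\Big\},
\]
which depends only on $\kappa_0$.

\emph{A uniform rate.}
By Theorem \ref{tests} and Proposition \ref{repetition}, each point of $\mathcal F$ has a Lipschitz test and an integer $L$ with $R_L>0$. For a fixed such test, $\alpha,\beta,\delta$ are continuous in $(\Sigma',\Gamma')$. To see this, write $\mu$ and $\xi$ as $(\Sigma'-\Gamma')^{1/2}$ and $\Gamma'^{1/2}$ times standard Gaussian vectors and use bounded convergence. Passing to a finite subcover, we find $R_0>0$ such that every point of $\mathcal F$ has a Lipschitz test and an $L$ with $R_L>R_0$.

Finally, Bob publishes only a finite quantization of $\V_0$, as part of his first message, and both terminals use it in place of $\V_0$. We still grant Eve $\V_0$ itself. The test is bounded and Lipschitz, so $R_L>R_0$ persists when the quantization is fine enough. Hence $\varphi(\kappa_0)\ge\frac12\min\{R_0,\log2\}>0$.

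\begin{rem}
All messages have finite rate. Running the protocol on a small fraction of the symbols shows that, if $\kappa>1$, every positive public rate supports a positive key rate.
\end{rem}

\subsection{Converse}

The next bound is the Gaussian case of an argument in \cite{RW03,GA10}.

\begin{lem}\label{converse}
Let $\Z^+$ be jointly Gaussian with the source. If $\Cov(\W|\Z,\Z^+)\preceq D\preceq\Sigma$ for a block-diagonal $D$, then a variable $\J$ with $\I(\X;\Y|\J)=0$ can be generated from $(\Z,\Z^+)$, and $C_s\le\I(\W;\Z^+|\Z)$.
\end{lem}

\begin{IEEEproof}
Let $\Gamma^+=\Cov(\W|\Z,\Z^+)$. The vector $\mu=\E[\W|\Z,\Z^+]$ has the law of a sum of independent Gaussian vectors with covariances $\Sigma-D$ and $D-\Gamma^+$. Draw $\J$ from the conditional law of the first summand, given that the sum equals $\mu$. Then $\W-\J$ is independent of $\J$ and has covariance $D$. So $\X$ and $\Y$ are independent given $\J$.

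Public discussion preserves conditional independence, so $\K$ and $\hat\K$ are independent given $(\Tr,\J^n)$. Therefore
\begin{align*}
\log|\mathcal K_n|-o(1)\le\Ent(\K|\Tr,\Z^n)
&\le\Ent(\K|\Tr,\Z^n,(\Z^+)^n)+n\,\I(\W;\Z^+|\Z)\\
&\le\Ent(\K|\Tr,\J^n)+n\,\I(\W;\Z^+|\Z)\\
&\le\Ent(\K|\hat\K)+n\,\I(\W;\Z^+|\Z).
\end{align*}
Fano's inequality completes the proof.
\end{IEEEproof}

Taking $\Z^+$ constant proves part (i) of Theorem \ref{main}. If $\kappa>1$, split $\W-\E[\W|\Z]$ into two independent Gaussian vectors, both independent of $\Z$, with covariances $(1-1/\kappa)\Gamma$ and $\Gamma/\kappa$. Let $\Z^+$ be the first. Then $\Cov(\W|\Z,\Z^+)=\Gamma/\kappa$, so Lemma \ref{converse} applies by (\ref{kappa}). It gives $C_s\le\frac12\operatorname{rank}(\Gamma)\log\kappa\le\frac d2\log\kappa$. This completes the proof of Theorem \ref{main}.

\subsection{The capacity within a constant gap}

For large $\kappa$, the two bounds in Theorem \ref{main} can be refined by elementary means.

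\begin{theorem}\label{gap}
For a nonsingular Gaussian source, let $D_0=\frac12\diag(\Cov(\X|\Y),\Cov(\Y|\X))$ and $\bar C=\frac12\log\det(I+\Gamma D_0^{-1})$. Then
\[
\bar C-\tfrac d2\log3\le C_2\le C_s\le\bar C .
\]
\end{theorem}

\begin{IEEEproof}
The diagonal blocks of $\Sigma^{-1}$ are $\Cov(\X|\Y)^{-1}$ and $\Cov(\Y|\X)^{-1}$. A positive semidefinite matrix with two diagonal blocks is at most twice its block-diagonal part. Hence $\Sigma^{-1}\preceq D_0^{-1}$, that is, $D_0\preceq\Sigma$. Let $\Z^+=(\X^+,\Y^+)$ be $\W$ plus independent Gaussian noise of covariance $D_0$. Then $\Cov(\W|\Z,\Z^+)\preceq D_0$ and $\I(\W;\Z^+|\Z)=\bar C$, so Lemma \ref{converse} gives the upper bound.

Alice and Bob can generate $\X^+$ and $\Y^+$ locally. Let $\A$ and $\B$ be finite quantizations of them. Since $\Ent(\A,\B|\W,\Z)=\Ent(\A|\X)+\Ent(\B|\Y)$, the rate in Lemma \ref{standard} equals
\[
\I(\A,\B;\W|\Z)-\I(\A;\X|\Y)-\I(\B;\Y|\X).
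\]
The first term tends to $\bar C$ as the quantizers are refined. The subtracted terms add up to at most $\I(\X^+;\X|\Y)+\I(\Y^+;\Y|\X)=\frac d2\log3$.
\end{IEEEproof}

\subsection{Arbitrary sources and the scalar case}

\begin{theorem}\label{general}
Let $(\X,\Y,\Z)$ be any source on standard Borel alphabets. If complex square-integrable functions $\U$ of $\X$ and $\V$ of $\Y$ satisfy (\ref{criterion}), then $C_2>0$.
\end{theorem}

\begin{IEEEproof}
Center $\U$ and $\V$. Let $\tilde\Sigma$ be the Hermitian covariance matrix of $(\U,\V)$, let $\tilde\Gamma$ be the mean of its conditional covariance matrix given $\Z$, and let $\tilde\Delta=\tilde\Sigma-\tilde\Gamma$. For scalars $u,v$, the maximum of $\tilde\Gamma[u,\omega v]-\tilde\Sigma[u,v]$ over $\omega$ and the phases of $u,v$ is
\[
2|u||v|\big(|\tilde\Sigma_{12}|+|\tilde\Gamma_{12}|\big)-|u|^2\tilde\Delta_{11}-|v|^2\tilde\Delta_{22}.
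\]
By (\ref{criterion}), this is positive for some $u,v$. After multiplying $\U$ and $\V$ by constants, we may assume $\tilde\Gamma[1,\omega]>\tilde\Sigma[1,1]$. Theorem \ref{tests} provides a successful Lipschitz test for $\mathcal G(\tilde\Sigma,\tilde\Gamma)$.

Apply this test to the two coordinates of $m^{-1/2}\sum_{j=1}^m i^j(\U_j,\V_j)$, with $m$ even. Write this sum as $\mu_m+\xi_m$, where $\mu_m$ is its conditional mean given $\Z^m$. The factors $i^j$ cancel the pseudo-covariances, so $\mu_m$ converges in law to $\mathcal{CN}(0,\tilde\Delta)$.

Given $\Z_1,\Z_2,\dots$, the vector $\xi_m$ is a sum of independent centered terms. By the strong law of large numbers, almost surely its conditional covariance tends to $\tilde\Gamma$, its conditional pseudo-covariance tends to $0$, and Lindeberg's condition holds. Thus its conditional law converges almost surely to that of $\xi\sim\mathcal{CN}(0,\tilde\Gamma)$.

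Weak convergence is uniform over translates of a bounded Lipschitz function. Hence $\E[f_+g_+|\Z^m]=\Phi(\mu_m)+o(1)$ almost surely, where $\Phi(x)=\E[(f_+g_+)(x+\xi)]$ is bounded and continuous. The same holds for the other three products. So $\alpha,\beta,\delta$ converge to their Gaussian values, and the test is successful for large $m$. Proposition \ref{repetition} applies to blocks of $m$ symbols.
\end{IEEEproof}

\begin{corol}\label{scalar}
Consider a nonsingular Gaussian source in which $\X,\Y$ are real scalars, or are complex scalars with $(\X,\Y,\Z)$ jointly circularly symmetric. Then $C_s>0$ if and only if
\[
|\Sigma_{xy}|+|\Gamma_{xy}|>\sqrt{\Delta_{xx}\Delta_{yy}}.
\]
If $\Z$ is also a scalar, then $C_s=0$ if and only if the correlation coefficient $\rho_{xy}$ lies on the line segment from $0$ to $\rho_{xz}\rho_{zy}$.
\end{corol}

\begin{IEEEproof}
Sufficiency is Theorem \ref{general}. If the inequality fails, choose $\theta\in[0,1]$ with $|\Gamma_{xy}|\le\theta\sqrt{\Delta_{xx}\Delta_{yy}}$ and $|\Sigma_{xy}|\le(1-\theta)\sqrt{\Delta_{xx}\Delta_{yy}}$. Then $D=\diag(\Gamma_{xx}+\theta\Delta_{xx},\,\Gamma_{yy}+\theta\Delta_{yy})$ lies between $\Gamma$ and $\Sigma$, so $C_s=0$. For scalar $\Z$ the inequality reads $|\rho_{xy}|+|\rho_{xy}-\rho_{xz}\rho_{zy}|>|\rho_{xz}\rho_{zy}|$.
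\end{IEEEproof}

Thus for three complex scalar observations, any mismatch between the phases of a nonzero $\rho_{xy}$ and of $\rho_{xz}\rho_{zy}$ allows a key, however strongly Eve is correlated with the two terminals.

\section{Conclusions and perspectives}\label{sec_concl}

For nonsingular Gaussian sources, the only obstruction to key generation is Eve's ability to make the terminals conditionally independent. One semidefinite program detects it, and when it is absent two messages suffice. The index of a product of independent sources is the largest of their indices. Hence combining such sources of zero capacity never produces a key.

The main question left open is quantitative. Each use of Lemma \ref{continuation} raises the degree of the filter, and we have no estimate of $\varphi(\kappa)$ near $\kappa=1$. It would be useful to know the best possible order, and whether filters built from nested lattices can approach it. Closing the gap in Theorem \ref{gap} also remains open, as does the threshold for more than two terminals.

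\appendices

\section{Proof of Lemma \ref{dual}}\label{app_dual}

If $\Gamma\preceq D\preceq\kappa\Sigma$ with $D$ block-diagonal, then $\Gamma[u,\omega v]\le D[u,\omega v]=D[u,v]\le\kappa\Sigma[u,v]$.

Conversely, let $0\le t<\kappa$. Among pairs of real symmetric matrices, let $\mathcal P$ be the cone of positive semidefinite pairs, and let $\mathcal L$ be the subspace of pairs $(D,-D)$ with $D$ block-diagonal. Since $\mathcal P\cap\mathcal L=\{0\}$, the convex cone $\mathcal P+\mathcal L$ is closed. It does not contain $(-\Gamma,t\Sigma)$. By separation, there are $P,Q\succeq0$ with the same diagonal blocks such that
\[
\tr(P\Gamma)>t\,\tr(Q\Sigma).
\]

Write $Q=(A\ \ B)^{\mathsf T}(A\ \ B)$ and $P=(A'\ \ B')^{\mathsf T}(A'\ \ B')$, where all four matrices have $d$ rows. Equality of the diagonal blocks gives $A'=O_1A$ and $B'=O_2B$ for orthogonal matrices $O_1,O_2$. So $P=(A\ \ OB)^{\mathsf T}(A\ \ OB)$ with $O=O_1^{\mathsf T}O_2$.

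Choose an orthonormal basis $y_1,\dots,y_d$ of $\C^d$ with $O^{\mathsf T}y_k=\omega_ky_k$ and $|\omega_k|=1$. Put $u_k=A^{\mathsf T}y_k$ and $v_k=B^{\mathsf T}y_k$. Then
\[
\tr(P\Gamma)=\sum_k\Gamma[u_k,\omega_kv_k],\qquad\tr(Q\Sigma)=\sum_k\Sigma[u_k,v_k].
\]
Hence $\Gamma[u_k,\omega_kv_k]>t\,\Sigma[u_k,v_k]$ for some $k$. Let $t$ increase to $\kappa$. The maximum is attained by compactness. \hfill\IEEEQED

\section{Proof of Lemma \ref{path}}\label{app_path}

We first show that (\ref{conv}) holds for all real $s,t$ such that
\begin{equation}\label{region}
t>|q|,\qquad st<|q|^2,\qquad(1-s)(1-t)<|p|^2 .
\end{equation}
Let $M=M(s,t)$; the case of $M(t,s)$ is symmetric. By (\ref{region}), the quadratic polynomial $x\mapsto\det(M-xF)$ is negative at $x=0$ and at $x=1$. Its leading coefficient is positive, so one root is negative and the other exceeds $1$. The eigenvalues of $F^{1/2}M^{-1}F^{1/2}$ are the reciprocals of these roots. Thus $M^{-1}\prec F^{-1}$. Next,
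\[
z^*M(x,t)^{-1}z=\frac{|z_2|^2}{t}+\frac{|z_1-qz_2/t|^2}{x-|q|^2/t}.
\]
The last denominator is negative for $x=s$ and positive for $x=t$, so $M^{-1}\preceq M(t,t)^{-1}$. Adding the two matrix inequalities gives (\ref{conv}). In particular, a point of the region (\ref{region}) is admissible whenever $s<1-|p|$.

For $t>|q|$, let $s_*(t)=\min\{|q|^2/t,\,1-|p|\}$. We claim that
\begin{equation}\label{claim}
(1-s_*(t))(1-t)<|p|^2 .
\end{equation}
If $t\ge1$, the left side is nonpositive, and $p\neq0$. Suppose that $|q|<t<1$. If $s_*(t)=1-|p|$, the left side is $|p|(1-t)<|p|(1-|q|)<|p|^2$ by (\ref{pq}). Otherwise it equals
\[
1+|q|^2-t-|q|^2/t\le(1-|q|)^2<|p|^2,
\]
again by (\ref{pq}). This proves (\ref{claim}).

By (\ref{pq}) we can fix $t_1>|q|$ with $(1-|p|)t_1<|q|^2$, so that $s_*(t_1)=1-|p|$. Let $t_0>\max\{1,t_1\}$ be large. By (\ref{claim}) and compactness, there is $\eta\in(0,1)$ such that $(s_*(t)-\eta,t)$ satisfies (\ref{region}) for all $t\in[t_1,t_0]$. The path has four pieces.
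\begin{enumerate}
\item Keep $t=t_0$ and let $s=t_0e^{i\theta}$ for $0\le\theta\le\pi$. The inverses of $M(s,t)$ and $M(t,s)$ are $O(1/t_0)$, so these points are admissible when $t_0$ is large.
\item Keep $t=t_0$ and move $s$ along the real axis from $-t_0$ to $s_*(t_0)-\eta$. Since $t_0>1$, these points satisfy (\ref{region}) and $s<1-|p|$.
\item Follow $(s_*(t)-\eta,t)$ as $t$ decreases from $t_0$ to $t_1$. These points satisfy the same conditions.
\item Keep $t=t_1$ and increase $s$ from $1-|p|-\eta$ to $1-|p|$. The conditions (\ref{region}) are affine in $s$ and hold at both ends, so they hold on the closed segment.
\end{enumerate}
All points before the endpoint are admissible, and the endpoint satisfies (\ref{region}). \hfill\IEEEQED

\section{Linear processing does not reach the threshold}\label{app_linear}

By a \emph{noisy linear announcement} we mean the publication of a linear function of one terminal's observations plus independent Gaussian noise with nonsingular covariance.

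\begin{prop}\label{linear}
Suppose that a nonsingular Gaussian source has $\Gamma\succ0$ and $\Gamma_{-1}\preceq\Sigma$. After any finite sequence of noisy linear announcements on any number of copies, the conditional source has zero one-way capacity in both directions. For $d_x=d_y=2$, there is a nonempty open set of such pairs $(\Sigma,\Gamma)$ with $\kappa>1$.
\end{prop}

\begin{IEEEproof}
With $\Theta=\diag(I,-I)$, the hypothesis reads $\Theta\Gamma^{-1}\Theta\succeq\Sigma^{-1}$. It passes to independent copies. Conditioning on an announcement adds the same block-diagonal matrix to $\Gamma^{-1}$ and $\Sigma^{-1}$, which preserves it.

Now $\Gamma[u,v]$ and $\Gamma[u,-v]$ are both at most $\Sigma[u,v]$. Averaging gives $\Gamma[u,0]\le\Sigma[u,v]$ for every $v$, that is, $\Cov(\X|\Z)\preceq\Cov(\X|\Y)$. Hence Eve can simulate $\E[\X|\Y]$ with the correct joint law with $\X$, and can decode any one-way key as reliably as Bob. The other direction is symmetric.

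For an example, take circularly symmetric complex scalars of unit variance with $\rho_{xz}=\rho_{zy}=1/\sqrt2$ and $\rho_{xy}=\frac14+\frac i8$. Then
\[
\Gamma=\begin{pmatrix}\frac12&-\frac14+\frac i8\\[2pt]-\frac14-\frac i8&\frac12\end{pmatrix}\succ0,\qquad
\Sigma-\Gamma_{-1}=\begin{pmatrix}\frac12&\frac i4\\[2pt]-\frac i4&\frac12\end{pmatrix}\succ0 .
\]
Since $\rho_{xy}\notin[0,\frac12]$, Corollary \ref{scalar} and Theorem \ref{main} give $\kappa>1$. These strict conditions persist when $\Gamma$ is multiplied by a constant slightly below $1$, which makes $\Gamma\prec\Sigma$. They then persist under small perturbations, because $\kappa$ is continuous by Lemma \ref{dual}.
\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{Maurer93} U.~M. Maurer, ``Secret key agreement by public discussion from common information,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, pp. 733--742, 1993.
\bibitem{AC93} R.~Ahlswede and I.~Csisz\'ar, ``Common randomness in information theory and cryptography. I. Secret sharing,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, pp. 1121--1132, 1993.
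\bibitem{WaOh10} S.~Watanabe and Y.~Oohama, ``Secret key agreement from correlated Gaussian sources by rate limited public communication,'' arXiv:1001.3705, 2010.
\bibitem{WaOh11} S.~Watanabe and Y.~Oohama, ``Secret key agreement from vector Gaussian sources by rate limited public communication,'' arXiv:1009.5760, 2010.
\bibitem{LLB} L.~Luzzi, C.~Ling, and M.~R. Bloch, ``Optimal rate-limited secret key generation from Gaussian sources using lattices,'' arXiv:2206.10443, 2022.
\bibitem{OW93} A.~Orlitsky and A.~Wigderson, ``Secrecy enhancement via public discussion,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 1993.
\bibitem{GGK20} A.~Gohari, O.~G\"unl\"u, and G.~Kramer, ``Coding for positive rate in the source model key agreement problem,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, 2020.
\bibitem{MW99} U.~M. Maurer and S.~Wolf, ``Unconditionally secure key agreement and the intrinsic conditional information,'' \emph{IEEE Trans. Inf. Theory}, vol.~45, pp. 499--514, 1999.
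\bibitem{GW00} N.~Gisin and S.~Wolf, ``Linking classical and quantum key agreement: Is there `bound information'?'' in \emph{Proc. CRYPTO}, 2000.
\bibitem{PGR26} J.~Pauwels, N.~Gisin, and R.~Renner, ``Bipartite bound information exists,'' arXiv:2607.25838, 2026.
\bibitem{MK12} L.~Mi\v{s}ta, Jr. and N.~Korolkova, ``Gaussian multipartite bound information,'' \emph{Phys. Rev. A}, vol.~86, 040305, 2012.
\bibitem{WW01} R.~F. Werner and M.~M. Wolf, ``Bound entangled Gaussian states,'' \emph{Phys. Rev. Lett.}, vol.~86, p. 3658, 2001.
\bibitem{Nav05} M.~Navascu\'es, J.~Bae, J.~I. Cirac, M.~Lewenstein, A.~Sanpera, and A.~Ac\'in, ``Quantum key distillation from Gaussian states by Gaussian operations,'' \emph{Phys. Rev. Lett.}, vol.~94, 010502, 2005.
\bibitem{NA05} M.~Navascu\'es and A.~Ac\'in, ``Gaussian operations and privacy,'' \emph{Phys. Rev. A}, vol.~72, 012303, 2005.
\bibitem{MT16} L.~Mi\v{s}ta, Jr. and R.~Tatham, ``Gaussian intrinsic entanglement,'' \emph{Phys. Rev. Lett.}, vol.~117, 240505, 2016.
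\bibitem{LMA} L.~Lami, L.~Mi\v{s}ta, Jr., and G.~Adesso, ``Fundamental limitations to key distillation from Gaussian states with Gaussian operations,'' arXiv:2010.15729, 2020.
\bibitem{Ando73} T.~Ando, ``Structure of operators with numerical radius one,'' \emph{Acta Sci. Math. (Szeged)}, vol.~34, pp. 11--15, 1973.
\bibitem{CN04} I.~Csisz\'ar and P.~Narayan, ``Secrecy capacities for multiple terminals,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, pp. 3047--3061, 2004.
\bibitem{Hayashi11} M.~Hayashi, ``Exponential decreasing rate of leaked information in universal random privacy amplification,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, pp. 3989--4001, 2011.
\bibitem{TLR20} E.~Y.-Z. Tan, C.~C.-W. Lim, and R.~Renner, ``Advantage distillation for device-independent quantum key distribution,'' \emph{Phys. Rev. Lett.}, vol.~124, 020502, 2020.
\bibitem{RW03} R.~Renner and S.~Wolf, ``New bounds in secret-key agreement: The gap between formation and secrecy extraction,'' in \emph{Proc. EUROCRYPT}, 2003, pp. 562--577.
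\bibitem{GA10} A.~A. Gohari and V.~Anantharam, ``Information-theoretic key agreement of multiple terminals---Part I,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, pp. 3973--3996, 2010.
\end{thebibliography}

\end{document}
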